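# A SHORT PROOF OF A CORRECTED BERRY–ESSEEN BOUND FOR MULTIVARIATE SAMPLING STATISTICS

Claude

*Autonomous unpublished manuscript*

The Berry–Esseen theorem of Bolthausen and Götze for nonlinear multivariate sampling statistics is false as stated; Chen and Shao refuted its version for independent variables. We prove a corrected bound under the same hypotheses and in terms of the same three quantities. An example disproves the original bound in every dimension and shows that the new term has the right order. The original bound is recovered for all linear statistics, and whenever a random transposition changes the nonlinear remainder by $O(1/n)$ on average. The proof applies Stein's method to band-limited functions and needs no induction.

*AMS subject classifications.* 60F05, 62E20.

*Key words and phrases.* Berry–Esseen theorem, combinatorial central limit theorem, Stein's method, band-limited functions.

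## 1. Introduction

For a bounded function $f$ on $\mathbb R^k$, let $f_r^+(x)$ and $f_r^-(x)$ be its supremum and infimum over the closed ball of radius $r$ about $x$, and put $|f|_\infty=\inf_x\sup_y|f(x)-f(y)|$. Throughout, $Z$ is standard normal in $\mathbb R^k$. We consider a class $\mathscr A$ of bounded measurable functions which satisfies the following condition for some $\gamma>0$.

**(a)** If $f\in\mathscr A$, $r>0$ and $M\colon\mathbb R^k\to\mathbb R^k$ is any affine map, then $f_r^+$, $f_r^-$ and $f\circ M$ belong to $\mathscr A$, and $E(f_r^+-f_r^-)(Z)\le\gamma r$.

The standard example consists of the indicators of convex sets [Bhattacharya and Ranga Rao (1986), Corollary 3.2].

Let $n\le N$, let $\pi$ be a uniform random permutation of $\{1,\dots,N\}$, and let $T$ be an $\mathbb R^k$-valued function of $\pi(1),\dots,\pi(n)$. We compare $T$ with a *linear* statistic

$$T^0=\sum_{i=1}^n a(i,\pi(i)),\qquad \sum_{j=1}^N a(i,j)=0\ \text{ for all } i,\qquad \operatorname{cov}(T^0)=\mathrm{Id}.\tag{1.1}$$

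Write $R=T-T^0$, denote the transposition of $i$ and $j$ by $\tau_{ij}$, and set

$$\beta=\frac1N\sum_{i=1}^n\sum_{j=1}^N|a(i,j)|^3,\qquad \delta=\frac1{nN}\sum_{i=1}^n\sum_{j=1}^N E|R(\pi\circ\tau_{ij})-R(\pi)|.$$

Theorem 1 of Bolthausen and Götze (1993), cited below as BG, asserts for $ET=0$ and $f\in\mathscr A$ that

$$|Ef(T)-Ef(Z)|\le C_k|f|_\infty\Big[(1+\gamma)(\beta+\sqrt\delta)+E|R|+1_{\{k\ge2\}}(\delta\log n)^{2/3}\Big].\tag{1.2}$$

**This assertion is false, so it cannot be proved at its stated strength.** Chen and Shao (2007), Example 4.1, disproved the corollary for independent variables which BG draw from it, and Theorem 2 below contradicts it directly. We prove the following instead.

**THEOREM 1.** *Assume* (a) *and* (1.1). *Then, for every $T$ and every $f\in\mathscr A$,*

$$|Ef(T)-Ef(Z)|\le C_k\Big[\gamma(\beta+n\beta\delta)+|f|_\infty E|R|\Big],\tag{1.3}$$

*where $C_k$ depends on $k$ alone.*

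**REMARK.** The proof in BG normalizes the class by $\sup_{\mathscr A}|f|_\infty\le1$ and replaces the prefactor $|f|_\infty$ by 1. We read (1.2) in the same way, since otherwise $\gamma$ could be removed by multiplying the class by a small constant. Thus (1.3) replaces $\sqrt\delta$ by $n\beta\delta$ and drops the logarithmic term. It implies (1.2) with the constant $C_k(1+n\delta)$.

Two special cases account for the intended uses of (1.2). For $T=T^0$ we obtain the multivariate combinatorial central limit theorem with error $C_k\gamma\beta$, for every sampling fraction $n/N$. If $\beta$ and $E|R|$ are $O(n^{-1/2})$ and $\delta=O(n^{-1})$, we obtain the rate $n^{-1/2}$. This is the case which BG invoke in their application to order statistics.

The next result shows that the change is necessary. Let $e_1,\dots,e_k$ be the standard basis.

**THEOREM 2.** *For each $k$ there is a constant $c$ with the following property. Let $n$ be a multiple of $k$, $N=2n$, $1\le m\le n$ and $cm^{-1/2}\le\alpha\le1$. Then there are statistics $T$ and $T^0$ satisfying $ET=0$ and* (1.1) *such that*

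$$m^{-1/2}\le\beta\le cm^{-1/2},\qquad E|R|\le2\alpha^2,\qquad n\delta\le c\alpha\sqrt m,\qquad P(T\cdot e_1=0)\ge\alpha/4.$$

**REMARK.** Let $f$ be the indicator of the hyperplane $\{x_1=0\}$. For $m=n$ and $\alpha=n^{-1/6}$, the left side of (1.2) is at least $n^{-1/6}/4$, while the right side is $O(n^{-1/3})$. The choice $\alpha=K_nn^{-1/2}$ shows that (1.2) already fails under the restriction $n\delta=O(K_n)$, however slowly $K_n\to\infty$. Finally, if $\alpha\to0$ and $\alpha\sqrt m\to\infty$, then $\beta+E|R|=o(\alpha)$ and $n\beta\delta=O(\alpha)$. So the coefficient $n\beta$ in (1.3) cannot be replaced by one of smaller order.

The error in BG is in the expansion which follows the statement of their Lemma 5. In their notation, $T^0(\pi_4)$ is replaced by $na(I_1,J_1)$ inside an expectation which also involves $R(\pi_1)$. This step treats $I_1$ as independent of the pair $(\pi_1,\pi_4)$, whereas it is only independent of each of the two. The step is harmless when $R=0$.

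For $k=1$ the linear case is due to Bolthausen (1984). Chen and Fang (2015) proved it by concentration inequalities and Roos (2020) by characteristic functions. For $k>1$, Fang and Röllin (2015) treat bounded Stein couplings, and Tian, Yang and Ding (2025) extend their result to stratified permutations. For nonlinear functions of independent variables, valid bounds are given by Chen and Shao (2007), Shao and Zhang (2022) and Cai, Yang and Zhang (2026). These involve mixed or higher moments, and our term $n\beta\delta$ plays the role of their sums over replacements of one observation.

The only earlier proof we know of the multivariate third-moment bound for permutations, even for linear statistics, is that of BG. It uses a smoothing inequality, four permutations coupled through eight random indices, and a recursion over conditioned and restandardized statistics. None of these is needed here. A single integration by parts inequality for sums of random signs, Lemma 2, controls both the linear part and the remainder. The only result we quote in the proof is Bernstein's inequality for band-limited functions.

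Several ingredients are borrowed. The solution of the Stein equation is that of Barbour (1990) and Götze (1991). Transposition couplings go back to Ho and Chen (1978) and Bolthausen (1984), and band-limited smoothing to Berry and Esseen. The idea of deriving smoothness from embedded independent variables comes from McDonald (1979) and Röllin (2005). Barbour, Röllin and Ross (2019) combine conditional smoothness with Stein's method for integer-valued permutation statistics. Our treatment of $R$ is modelled on the randomized concentration inequalities of Chen and Shao (2007) and Shao and Zhang (2022). Formula (3.3) was suggested by the trace inequality of Meyers and Ziemer (1977).

Section 2 contains the analytic lemmas and the combinatorial construction. Theorem 1 is proved in Section 3, after an outline of the argument, and Theorem 2 in Section 4.

## 2. Preliminary lemmas

The letter $c$ stands for positive constants which depend only on $k$, and $\|\cdot\|$ is the supremum norm. Put

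$$W=T^0,\qquad b=64\beta,\qquad \eta=1/(32k).$$

Let $\mathscr B$ be the Banach space of bounded continuous real functions on $\mathbb R^k$ whose distributional Fourier transform is supported in the closed ball of radius $\eta/b$ about 0. It is closed under the substitutions $x\mapsto sx+y$ with $0\le s\le1$, and under averaging uniformly bounded families. Its members are smooth, their derivatives lie in $\mathscr B$, and Bernstein's inequality [Boas (1954), Chapter 11, applied along lines] states that

$$\|\nabla F\|\le(\eta/b)\|F\|,\qquad F\in\mathscr B.\tag{2.1}$$

We say that a vector field is in $\mathscr B$ if its components are.

**LEMMA 1.** *For $g\in\mathscr B$ there is a vector field $F$ in $\mathscr B$ with $\|F\|\le c\|g\|$ and*

$$x\cdot F(x)-\operatorname{div}F(x)=g(x)-Eg(Z).$$

**PROOF.** Let $x_s=sx+\sqrt{1-s^2}\,Z$ and

$$F(x)=\int_0^1E\nabla g(x_s)\,ds=\int_0^1E[Zg(x_s)]\,\frac{ds}{\sqrt{1-s^2}}.$$

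The two expressions agree by Gaussian integration by parts. The first shows that $F$ is in $\mathscr B$, and the second gives the bound. For the equation, integrate $\frac d{ds}Eg(x_s)=E[x\cdot\nabla g(x_s)-s\Delta g(x_s)]$ over $[0,1]$. □

For a function $u$ of independent symmetric signs $\varepsilon_l$, let $u^l$ denote its value after $\varepsilon_l$ is reversed.

**LEMMA 2.** *Let $S=\sum_l\varepsilon_lv_l$ be a finite sum, where $v_l\in\mathbb R^k$, $|v_l|\le b$, and $V=\sum_lv_lv_l^{\mathsf T}$ satisfies $\frac14\mathrm{Id}\le V\le\mathrm{Id}$. Let $F\in\mathscr B$.*

(i) *For every real function $u$ of the signs,*

$$|E[u\nabla F(S)]|\le c\|F\|\Big(E|u|+\sum_l|v_l|\,E|u-u^l|\Big).$$

(ii) *For all $i,j$, we have $|E\,\partial_i\partial_jF(S)|\le c\|F\|$.*

**PROOF.** Let $\|F\|\le1$. Define $Q_lG(x)=\frac12[G(x+v_l)+G(x-v_l)]$. By (2.1), $\|Q_lG-G\|\le\eta\|G\|$ on $\mathscr B$. Hence $Q_l$ has an inverse on $\mathscr B$ of norm at most 2. Put

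$$G_l=Q_l^{-1}F,\qquad H_l(x)=\frac12\int_{-1}^1G_l(x+\theta v_l)\,d\theta-F(x).$$

Both terms of $H_l$ are within $\eta\|G_l\|$ of $G_l$, so $H_l\in\mathscr B$ has norm at most $4\eta$. For either value of $\varepsilon_l$, the definitions give

$$G_l(x-\varepsilon_lv_l)=F(x)-\varepsilon_l\,v_l\cdot\nabla(F+H_l)(x).$$

Take $x=S$, multiply by $\varepsilon_lv_l$ and sum over $l$:

$$V\nabla F(S)=SF(S)-\sum_lv_lv_l^{\mathsf T}\nabla H_l(S)-\sum_l\varepsilon_lv_l\,G_l(S-\varepsilon_lv_l).\tag{2.2}$$

(i) Let $M$ be the supremum of $|E[u\nabla F(S)]|$ over the unit ball of $\mathscr B$. It is finite by (2.1). Multiply (2.2) by $u$ and take expectations. The first sum contributes at most $4\eta M\operatorname{tr}V\le M/8$. In the $l$th term of the second sum, $u$ may be replaced by $(u-u^l)/2$, because $S-\varepsilon_lv_l$ does not depend on $\varepsilon_l$. Therefore

$$\frac M4\le E[|u||S|]+\frac M8+\sum_l|v_l|\,E|u-u^l|.$$

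It remains to bound $E[|u||S|]$. The map $\phi(x)=x/\max(1,|x|)$ is 1-Lipschitz, and $|x|\le1+x\cdot\phi(x)$. So (i) follows from

$$E[|u|\,S\cdot\phi(S)]=\frac12\sum_lE\Big[\varepsilon_lv_l\cdot\big(|u|\phi(S)-|u^l|\phi(S^l)\big)\Big]\le kE|u|+\sum_l|v_l|\,E|u-u^l|.$$

(ii) Since $Q_l$ commutes with differentiation, (2.2) also holds with $\partial_iF,\partial_iG_l,\partial_iH_l$ in place of $F,G_l,H_l$. Its last sum has mean zero. If $M'$ is the supremum of $|E\nabla\partial_iF(S)|$ over the unit ball, we get as before

$$\frac{M'}4\le\sup_{\|F\|\le1}|E[S\,\partial_iF(S)]|+\frac{M'}8.$$

Apply (i) with $u$ equal to a coordinate of $S$. The bracket in (i) is then at most $1+2k$, so $M'\le c$. □

We now find such a sum of signs inside $W$. Put $a(i,j)=0$ for $n<i\le N$. Let $(I_1,\dots,I_N)$ be a uniform permutation independent of $\pi$, and let $J_p=\pi(I_p)$. Then $I$ and $J$ are independent uniform permutations. Write

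$$X_{pq}=a(I_p,J_q),\qquad \mathscr F_q=\sigma(I_p,J_p\colon p\le q),$$

so that $W=\sum_pX_{pp}$ and $E|X_{pq}|^3=\beta/N$. For $l\le N/2$ set

$$d_l=\tfrac12\big(X_{2l-1,2l-1}+X_{2l,2l}-X_{2l-1,2l}-X_{2l,2l-1}\big),\qquad d=d_1.$$

The *$l$th swap* interchanges $J_{2l-1}$ and $J_{2l}$. It preserves the law of $(I,J)$, turns $d_l$ into $-d_l$ and $W$ into $W-2d_l$, and fixes the other $d_{l'}$.

The entries of $a$ sum to zero, so $E(X_{11}\mid\pi)=W/N$ and $E(X_{12}\mid\pi)=-W/(N(N-1))$. Thus $E(d\mid\pi)=W/(N-1)$. For a smooth vector field $F$ with Jacobian $F'$, the first swap now gives

$$E[W\cdot F(W)]=\frac{N-1}2E\big[d\cdot(F(W)-F(W-2d))\big]=(N-1)\int_0^1E\big[d\cdot F'(W-2\theta d)\,d\big]\,d\theta.\tag{2.3}$$

Taking $F$ linear, and then using the inequalities of Minkowski and Lyapunov, we obtain in turn

$$(N-1)E[dd^{\mathsf T}]=\mathrm{Id},\qquad E|d|^3\le8\beta/N,\qquad N^{-1/2}\le8\beta=b/8.\tag{2.4}$$

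Define

$$\Lambda=\{l\colon 3\le l\le N/2,\ |d_l|\le b\},\qquad V=\sum_{l\in\Lambda}d_ld_l^{\mathsf T},\qquad \Omega_0=\{\tfrac14\mathrm{Id}\le V\le\mathrm{Id}\}.$$

The swaps with $l\in\Lambda$ commute and preserve $\Lambda$. They therefore split the values of $(I,J)$ into orbits of size $2^{|\Lambda|}$. Let $\mathscr G$ be the $\sigma$-field generated by these orbits. It contains $\mathscr F_4$, and both $V$ and $\mu=W-\sum_{l\in\Lambda}d_l$ are $\mathscr G$-measurable. Let $v_l$ be the value of $d_l$ at a chosen base point of the orbit. Conditionally on $\mathscr G$,

$$W=\mu+\sum_{l\in\Lambda}\varepsilon_lv_l\tag{2.5}$$

with independent symmetric signs, and reversing $\varepsilon_l$ is the $l$th swap. Since $\mathscr B$ is translation invariant, Lemma 2 applies to this representation on $\Omega_0$.

**LEMMA 3.** *Suppose $b\le1$.*

(i) $P(\Omega_0^c\mid\mathscr F_4)\le cb^2$.

(ii) *If $F\in\mathscr B$ and $\zeta$ is an $\mathscr F_4$-measurable vector, then $|E[\partial_i\partial_jF(W+\zeta)\mid\mathscr F_4]|\le c\|F\|$.*

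**PROOF.** (i) By (2.4), $N\ge64$. Without the restriction $|d_l|\le b$, the mean of $V$ would be within $2/(N-1)\le1/16$ of $\frac12\mathrm{Id}$ in operator norm. The restriction changes the mean by at most $NE|d|^3/(2b)\le1/16$. So $EV$ is within $1/8$ of $\frac12\mathrm{Id}$.

An entry of $V-EV$ has the form $\sum_{3\le l\le N/2}\xi_l$, where $\xi_l$ is a centered function of $d_l$ with $|\xi_l|\le2b^2$ and $E|\xi_l|\le c/N$. Suppose that we fix $(I_p,J_p)$ for at most six values $p\notin\{2l-1,2l\}$. This conditions the four indices in $d_l$ to avoid the fixed values, an event of probability at least $1-24/N\ge1/2$. Hence the conditional mean of $\xi_l$ is at most $cb^2/N$ in absolute value, and that of $|\xi_l|$ is at most $c/N$. In each product $\xi_l\xi_{l'}$ with $l'\ne l$, condition first on $\mathscr F_4$ and the indices in $d_l$. This yields

$$E\Big[\Big(\sum_l\xi_l\Big)^2\Bigm|\mathscr F_4\Big]\le\sum_l\Big(2b^2+N\cdot\frac{cb^2}N\Big)E\big[|\xi_l|\bigm|\mathscr F_4\big]\le cb^2.$$

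Chebyshev's inequality gives (i).

(ii) Condition on $\mathscr G$. On $\Omega_0$ use Lemma 2(ii). On $\Omega_0^c$ use (i) together with $\|\partial_i\partial_jF\|\le b^{-2}\|F\|$, which follows from (2.1). □

## 3. Proof of Theorem 1

Apply (a) with radius 1 to the function $y\mapsto f(x+y_1(x'-x))$. Since $P(0\le Z_1\le1)>1/3$, we get

$$|f(x)-f(x')|\le3\gamma\qquad\text{for all }x,x'.\tag{3.1}$$

This proves the theorem when $b>1$, so let $b\le1$. Condition (a) remains true if we enlarge $\mathscr A$ by changing signs and adding constants. It therefore suffices to bound $Ef(T)-Ef(Z)$ from above, and we may assume $f(0)=0$. Then $\|f\|\le3\gamma$ and $\|f\|\le2|f|_\infty$.

The plan is to pass from $f(T)$ to $g(W)$, then to $g(Z)$, and then to $f(Z)$, where $g\in\mathscr B$ is a smoothed version of $f$. Fix a nonzero smooth function $\chi$ supported in the ball of radius $1/2$. Let $Y_0$ have density proportional to $|\hat\chi|^2$, independently of everything else, and put

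$$Y=(b/\eta)Y_0,\qquad g(x)=Ef(x+Y).$$

The density of $Y$ is a Schwartz function whose Fourier transform vanishes outside the ball of radius $\eta/b$. Hence $g\in\mathscr B$, $\|g\|\le\|f\|$ and $E|Y|\le cb$. By (a),

$$|Eg(Z)-Ef(Z)|\le\gamma E|Y|\le c\gamma b.\tag{3.2}$$

Stein's method and Lemma 3(ii) give the middle step.

**LEMMA 4.** $|Eg(W)-Eg(Z)|\le cb\|g\|$.

For the first step we dominate $f(T)-g(W)$ by divergences of small vector fields, to which Lemma 2(i) applies. The next lemma supplies these fields, and the one after it states the outcome.

**LEMMA 5.** *For each $r\ge b$ there is a vector field $F_r$ in $\mathscr B$, depending on $r$ only through $\lceil r/b\rceil$, such that $\|F_r\|\le c\gamma r$ and $f_r^+-g\le\operatorname{div}F_r$ everywhere.*

**LEMMA 6.** $Ef(T)-Eg(W)\le c\big[\gamma b(1+n\delta)+\|f\|\,E|R|\big]$.

Adding (3.2) and the bounds of Lemmas 4 and 6 gives (1.3). □

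We turn to the proofs of Lemmas 4–6.

**PROOF OF LEMMA 4.** Take $F$ from Lemma 1. We must compare (2.3) with $E\operatorname{div}F(W)$. Put

$$W^*=X_{13}+X_{24}+X_{31}+X_{42}+\sum_{p\ge5}X_{pp},\qquad \Gamma=\sum_{p,q\le4}|X_{pq}|.$$

The segment from $W^*$ to $W-2\theta d$ has length at most $2\Gamma$, and its points differ from $W$ by $\mathscr F_4$-measurable vectors. Also, $d$ is $\mathscr F_2$-measurable and $|d|\le\Gamma$. Conditioning on $\mathscr F_4$ and integrating Lemma 3(ii) along the segment, we obtain from (2.3)

$$\big|E[W\cdot F(W)]-(N-1)E[d\cdot F'(W^*)\,d]\big|\le cN\|F\|\,E\Gamma^3\le cb\|F\|.$$

Now $W^*=T^0(\pi^*)$, where $\pi^*$ sends $I_1,I_2,I_3,I_4$ to $J_3,J_4,J_1,J_2$ and agrees with $\pi$ elsewhere. Given $\mathscr F_2$, the permutation $\pi^*$ is uniform among those which map neither $I_1$ nor $I_2$ into $\{J_1,J_2\}$. Indeed, each such permutation determines $I_3,I_4,J_3,J_4$ and arises from exactly $(N-4)!$ values of $(I,J)$. These permutations make up a fraction at least $1-4/N$ of all permutations. So by (2.1) and (2.4),

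$$\big|E[F'(W^*)\mid\mathscr F_2]-EF'(W)\big|\le\frac{c\|F\|}{bN}\le cb\|F\|.$$

Since $(N-1)E[dd^{\mathsf T}]=\mathrm{Id}$, it follows that

$$\big|(N-1)E[d\cdot F'(W^*)\,d]-E\operatorname{div}F(W)\big|\le cb\|F\|.$$

Lemma 1 completes the proof. □

**PROOF OF LEMMA 5.** We first show that for every $s>0$ there is a measurable vector field $H_s$ such that, in the sense of distributions,

$$\operatorname{div}H_s=f_s^+-f_s^-,\qquad \|H_s\|\le c\gamma s.\tag{3.3}$$

For $0\le j\le k$, let $D_j$ be the closed ellipsoid about 0 with semiaxes $s$ in the first $j$ coordinate directions and $s/2$ in the others. The functions $h_j(x)=\sup_{y\in D_j}f(x+y)$ belong to $\mathscr A$ by (a), and $h_0=f_{s/2}^+$, $h_k=f_s^+$. Because $D_{j-1}\subset D_j\subset D_{j-1}+[-s,s]e_j$, the difference $w_j=h_j-h_{j-1}$ satisfies

$$0\le w_j(x)\le\sup_{|t|\le s}h_{j-1}(x+te_j)-h_{j-1}(x).$$

Apply (a) with radius $s/\lambda$ to $y\mapsto h_{j-1}(x+\lambda y_1e_j)$. This gives $Ew_j(x+\lambda Z_1e_j)\le\gamma s/\lambda$. Multiplying by $\lambda$ and letting $\lambda\to\infty$, we find

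$$\int_{\mathbb R}w_j(x+te_j)\,dt\le3\gamma s.$$

So the field with components $\int_{-\infty}^0w_j(x+te_j)\,dt$ is bounded by $c\gamma s$ and has divergence $f_s^+-f_{s/2}^+$. Add these fields for the radii $s,s/2,s/4,\dots$. Since (a) implies that $f_t^+\downarrow f$ almost everywhere as $t\downarrow0$, the sum has divergence $f_s^+-f$. Adding the corresponding field for $-f$ proves (3.3).

Now let $Y'$ be an independent copy of $Y$, and put

$$\nu=b\lceil r/b\rceil+b\big\lceil(|Y|+2E|Y|)/b\big\rceil.$$

Then $E\nu\le cr$. The event $\{|Y'|\le2E|Y|\}$ is independent of $Y$ and has probability at least $1/2$. On this event, for $|z|\le r$, both $x+z$ and $x+Y$ lie within distance $\nu$ of $x+Y'$. Hence

$$f(x+z)-g(x)\le E|f(x+z)-f(x+Y)|\le2E(f_\nu^+-f_\nu^-)(x+Y').$$

By (3.3), the right side is the divergence of $F_r(x)=2EH_\nu(x+Y')$. This field is bounded by $c\gamma r$. It is in $\mathscr B$ because it is the convolution of a bounded field with the density of $-Y'$. □

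**PROOF OF LEMMA 6.** We localize the value of $R$ by a continuous partition of unity. Let $\varphi$ be a fixed smooth probability density supported in the unit ball, and set

$$\kappa=\frac{\|f\|}{6\gamma}\le\frac12,\qquad r(z)=\sqrt{b^2+\kappa^2|z|^2},\qquad p(y,z)=r(z)^{-k}\varphi\Big(\frac{y-z}{r(z)}\Big).$$

Then $\int p(y,z)\,dy=1$. Since $r$ is $\frac12$-Lipschitz, on the support of $p$ we have

$$|y-z|\le r(z)\le2r(y)\le4r(z),\qquad |\nabla_zp(y,z)|\le c\,r(z)^{-k-1}.$$

In particular $\int r(y)|\nabla_zp(y,z)|\,dy\le c$. It follows that

$$\int r(y)p(y,z)\,dy\le2r(z),\qquad \int r(y)|p(y,z)-p(y,z')|\,dy\le c|z-z'|.\tag{3.4}$$

For $y\in\mathbb R^k$, consider the vector field

$$G_y(x)=F_{2r(y)}(x+y)+y\int_0^1g(x+ty)\,dt.$$

It is in $\mathscr B$, and $\|G_y\|\le c\gamma r(y)$ by the choice of $\kappa$. Its second term has divergence $g(x+y)-g(x)$. So Lemma 5 gives $f(x+z)-g(x)\le\operatorname{div}G_y(x)$ whenever $|z-y|\le2r(y)$. Consequently

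$$f(T)-g(W)\le\int p(y,R)\operatorname{div}G_y(W)\,dy.$$

Condition on $\mathscr G$. On $\Omega_0$, apply Lemma 2(i) to (2.5), with $u=p(y,R)$ and the components of $G_y$, and integrate over $y$ using (3.4). On $\Omega_0^c$, use (3.1) and Lemma 3(i). If $R^l$ denotes the value of $R$ after the $l$th swap, the result is

$$Ef(T)-Eg(W)\le c\gamma\Big(Er(R)+b\sum_{l\le N/2}E|R-R^l|+b^2\Big).$$

Here $\gamma Er(R)\le\gamma b+\|f\|\,E|R|$. Each swap composes $\pi$ with a uniform transposition of two distinct elements, independent of $\pi$. Moreover, $\tau_{ij}$ leaves $R$ unchanged when $i,j>n$. Hence

$$\sum_{l\le N/2}E|R-R^l|\le\frac N2\cdot\frac{2nN\delta}{N(N-1)}\le2n\delta,$$

and the lemma follows. □

## 4. Proof of Theorem 2

As in the example of Chen and Shao (2007), we distort a linear statistic near the origin. Let $z_1,\dots,z_N$ consist of $n/k$ copies of each of the vectors $\pm e_1,\dots,\pm e_k$, and put

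$$T^0=s\sum_{i=1}^mz_{\pi(i)},\qquad s^2=\frac{k(N-1)}{m(N-m)}.$$

The variance formula for sampling without replacement gives (1.1). Since $k/m\le s^2\le2k/m$, the quantity $\beta=ms^3$ satisfies the stated bounds.

Let $U=T^0\cdot e_1$. The indicators of the sets $\{x\colon v\cdot x\in L\}$, where $v\in\mathbb R^k$ and $L$ is an interval, satisfy (a) with $\gamma=2$. Apply Theorem 1 to $T^0$ and this class. If the constant in the hypothesis $\alpha\ge cm^{-1/2}$ is large enough, the probabilities which $U$ and $Z_1$ give to any interval differ by at most $\alpha/5$. Therefore

$$P(|U|\le\alpha)\ge\alpha/4,\qquad P(|U|\le2\alpha)\le2\alpha.\tag{4.1}$$

Define

$$h(t)=\operatorname{sign}(t)\max\{0,\min(|t|,2\alpha-|t|)\},\qquad T=T^0-h(U)e_1.$$

As $h$ is odd and $U$ is symmetric, $ET=0$. On $\{|U|\le\alpha\}$ we have $T\cdot e_1=0$, so $P(T\cdot e_1=0)\ge\alpha/4$. The function $h$ is bounded by $\alpha$ and vanishes outside $[-2\alpha,2\alpha]$, so (4.1) gives $E|R|\le2\alpha^2$.

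Finally, $h$ is 1-Lipschitz, and a transposition changes $U$ by at most $2s$. It can change $h(U)$ only if the old or the new value of $U$ lies in $[-2\alpha,2\alpha]$. By (4.1),

$$E|R(\pi\circ\tau_{ij})-R(\pi)|\le8s\alpha.$$

The left side is zero unless $\min(i,j)\le m$, which holds for at most $2mN$ pairs $(i,j)$. Thus $n\delta\le16ms\alpha\le c\alpha\sqrt m$. □
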